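# When Learning with an Upper Bound on Program Size Can Be Made Independent of the Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that identifies a recursive function from its graph, or a language from a text, may be given an upper bound on the least program that describes the target with at most $c$ anomalies. Jain and Sharma showed that, for finite $c$, learning power is lost if the final hypothesis must be the same for all such bounds. They asked whether the separation extends to $c=*$, where any finite number of anomalies is allowed.

It is shown that it does not. For $c=*$, every function learner whose final programs have at most $a$ anomalies, with $a$ finite, can be made independent of the bound. More generally, all inclusions of the unrestricted explanatory function criteria in the restricted ones are determined. A corresponding classification is obtained for explanatory and vacillatory language learning, where the dividing line is different. The other problem of Jain and Sharma is also solved, for both functions and languages: some behaviorally correctly learnable class has no bound-independent learner, even if the bounds refer to exact programs and the hypotheses may have finitely many anomalies.

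## 1 Introduction

Imagine several learners who use the same method to study the same concept. Each is told that the concept has an explanation below a certain size, but the estimates they receive differ. All of them may succeed and still end with different explanations. Can the method be changed so that they end with the same one?

Jain and Sharma [JS93] studied this question for functions and for languages, allowing anomalies in the final explanation and in the explanation whose size is estimated. We complete their comparison. Sections 1.1 and 1.2 describe the results, and Section 1.3 discusses earlier work.

### 1.1 Function Identification with Additional Information

A $\mathbf{Bex}^{a,c}$-learner receives the graph of a function $f$ and an upper bound on the least program computing $f$ with at most $c$ anomalies. It must converge to a program with at most $a$ anomalies. A $\mathbf{ResBex}^{a,c}$-learner must, in addition, reach the same program for every such bound. The value $*$ means "finitely many."

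Theorems 12–14 of [JS93] show that
$$\mathbf{Bc}^1\not\subseteq\mathbf{ResBex}^{*,0},\qquad \mathbf{Bc}\not\subseteq\mathbf{ResBex}^{*,1},\qquad \mathbf{Bex}^{0,c}\not\subseteq\mathbf{ResBex}^{*,0}\quad(c\text{ finite}).$$
Here $\mathbf{Bc}$ is behaviorally correct identification, and $\mathbf{Bc}^1$ is its version with one anomaly. That paper leaves open whether $\mathbf{Bc}$ and $\mathbf{Bex}^{0,*}$ can be separated from $\mathbf{ResBex}^{*,0}$. The first separation holds:
$$\mathbf{Bc}\not\subseteq\mathbf{ResBex}^{*,0}.\tag{1}$$
The second fails. Our main theorem decides every inclusion of this form:
$$\mathbf{Bex}^{a,c}\subseteq\mathbf{ResBex}^{a',c'}\iff c=*,\ \ a\le a',\ \text{ and at least one of } a,c' \text{ is finite}.\tag{2}$$
In particular, $\mathbf{Bex}^{a,*}=\mathbf{ResBex}^{a,*}$ for every finite $a$, but not for $a=*$.

The inclusions come from a descent through a fixed sequence of possible bounds. What the learner does with one valid bound is used to certify that the preceding bound is also valid. The descent stops at a point that does not depend on where it began.

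### 1.2 Language Identification with Additional Information

In the language criteria $\mathbf{TxtBfex}^{a,c}_b$ and $\mathbf{TxtResBfex}^{a,c}_b$, the learner sees positive data and may vacillate among $b$ final grammars. The cases $b=1$ are called $\mathbf{TxtBex}^{a,c}$ and $\mathbf{TxtResBex}^{a,c}$. The language versions of both problems were also left open in [JS93]. We prove
$$\mathbf{TxtBc}\not\subseteq\mathbf{TxtResBfex}^{*,0}_*\tag{3}$$
and, for $a\le a'$ and $b\le b'$,
$$\mathbf{TxtBfex}^{a,c}_b\subseteq\mathbf{TxtResBfex}^{a',c'}_{b'}\iff c=*,\ \ b\text{ is finite},\ \text{ and at least one of } a,c' \text{ is } 0.\tag{4}$$
Thus, with $c=*$, one anomaly in the final hypothesis is enough to make bound independence restrictive for languages. For functions, no fixed finite number is enough.

### 1.3 Related Research

Freivalds and Wiehagen [FW79] introduced the two function criteria without anomalies and separated them. The criteria used here, and the closest earlier results, are from [JS93]. Bound independence is related to the standardization of programs in the limit, studied for languages in [JS94] and by Gao, Jain, Stephan, and Zeugmann [GJSZ18]. Hoyrup and Rojas [HR17] compare the information in a program with that in a bound on its size. Brattka [Bra23] studies the Weihrauch complexity of finding a program from such a bound. We know of no earlier solution to the problems above.

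Several ingredients of our proofs are borrowed. Patching, and the self-describing class in Lemma 4, are standard from Case and Smith [CS83]. Amalgamation of programs goes back to Wiehagen [Wie78]. Selecting pairwise compatible programs with a halting oracle, as in Lemma 3, has a precedent in [Bra23, Proposition 18]. Locking sequences are due to Blum and Blum [BB75], and the use of least stabilizing sequences is familiar from Fulk [Ful90]. Letting grammars grow apart and then merging them follows Case [Cas88]. From [JS93] we take the repetition coding used in Theorem 10 and the device of playing two programs for one function against a restricted learner. Lemma 4 extends that device to chains of programs.

## 2 Preliminaries

### 2.1 Notation

We write $N=\{0,1,2,\dots\}$ and $N^+=N-\{0\}$, and put $n<*$ for all $n\in N$. Unless restricted further, $a,a',c,c'$ range over $N\cup\{*\}$ and $b,b'$ over $N^+\cup\{*\}$. The cardinality of $D$ is $\|D\|$, and $\subset$ is proper inclusion. We use Cantor's pairing function $\langle\cdot,\cdot\rangle$, whose first projection satisfies $\pi_1(n)\le n$.

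Fix an acceptable programming system $\varphi$ with a Blum complexity measure $\Phi$. Put $W_i=\mathrm{domain}(\varphi_i)$ and $W_{i,s}=\{z<s\mid\Phi_i(z)\le s\}$. The class of total recursive functions is $\mathcal R$.

For partial functions or sets, $=^a$ means disagreement at no more than $a$ points, and $=^*$ means disagreement at finitely many points. A point where only one of two partial functions is defined counts as a disagreement. A *conflict* between two partial functions is a point where both are defined and their values differ. We also speak of conflicts between their programs. Let
$$\mathrm{minprog}^c(f)=\min\{i\mid\varphi_i=^c f\},\qquad \mathrm{mingram}^c(L)=\min\{i\mid W_i=^c L\}.$$
A *$c$-bound* for $f$ is a number $x\ge\mathrm{minprog}^c(f)$, and similarly for $L$. Every $c$-bound is a $*$-bound.

We use the following *counting fact*. If $r+2$ recursive functions, or r.e. languages, differ pairwise at infinitely many points, then $r$ fails to be a $*$-bound for at least one of them.

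### 2.2 Learning Machines

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. If $X$ is a total function or a text, $X[n]$ is the sequence of its first $n$ values. A finite sequence of numbers is also regarded as a finite function, called a *segment*. Concatenation is written $\diamond$.

A *learning machine* is a total recursive map $\mathbf M(x,\sigma)$ from a number and a finite sequence to a number. The argument $x$ is omitted when no additional information is given. We write $\mathbf M(x,X){\downarrow}=i$ if $\mathbf M(x,X[n])=i$ for almost all $n$. We write $\mathbf M(x,X){\Downarrow}=D$ if only finitely many different outputs occur and $D$ is the set of those occurring infinitely often.

**Lemma 1** (Operator Recursion Theorem [Cas74]). *For every effective operator $\Theta$ there is a one-to-one recursive $p$ with $\varphi_{p(i)}(z)=\Theta(p)(\langle i,z\rangle)$ for all $i,z$.*

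A construction may therefore use an infinite list of distinct programs while specifying their behavior. A *fresh* program is a member of this list that has not yet been used.

A *limit procedure* with data $X$ is an algorithm that can read $X$ and can ask whether a given algorithm with oracle $X$ halts. We need this form of the Limit Lemma [Sho59].

**Lemma 2.** *For every limit procedure $P$ there is a machine $\mathbf B$ such that $\mathbf B(x,X){\downarrow}=y$ whenever $P$, on input $x$ and data $X$, halts with output $y$. If $P$ uses no data, there is a recursive $g$ with $\lim_s g(x,s)=P(x)$ whenever $P(x)$ is defined.*

*Proof of Lemma 2:* At time $n$, simulate $P$ for $n$ steps on $X[n]$. Answer a halting question positively just when the algorithm concerned halts within $n$ steps on the available data. Output the result, or $0$ if there is none. A halting run of $P$ reads finitely much data and asks finitely many questions, so almost all simulations reproduce it. □

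### 2.3 Fundamental Identification Paradigms

**Definition 1** [Gol67, BB75, Bar74, CS83, CL82].

(i) $\mathbf M$ *$\mathbf{Ex}^a$-identifies* $f$ if $\mathbf M(f){\downarrow}=i$ for some $i$ with $\varphi_i=^a f$.

(ii) $\mathbf M$ *$\mathbf{Bc}$-identifies* $f$ if $\varphi_{\mathbf M(f[n])}=f$ for almost all $n$.

(iii) $\mathbf M$ *$\mathbf{TxtBc}$-identifies* $L$ if, for each text $T$ for $L$, $W_{\mathbf M(T[n])}=L$ for almost all $n$.

The name of a criterion also denotes the collection of classes of recursive functions, or r.e. languages, whose members are all identified by one machine under that criterion.

## 3 Function Identification with Additional Information

### 3.1 Definitions

**Definition 2** [FW79, JS93].

(i) $\mathbf M$ *$\mathbf{Bex}^{a,c}$-identifies* $f$ if for each $c$-bound $x$ for $f$ there is an $i$ with $\varphi_i=^a f$ and $\mathbf M(x,f){\downarrow}=i$.

(ii) $\mathbf M$ *$\mathbf{ResBex}^{a,c}$-identifies* $f$ if, moreover, $i$ is the same for all these $x$.

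Both collections are nondecreasing in $a$ and nonincreasing in $c$, and $\mathbf{Ex}^a\subseteq\mathbf{ResBex}^{a,c}\subseteq\mathbf{Bex}^{a,c}$. We use three known results.

**Theorem 1** [JS93, Theorems 3 and 14 and Proposition 5].

(a) $\mathbf{Ex}^{a+1}-\mathbf{ResBex}^{a,0}\ne\emptyset$ *for all $a\in N$.*

(b) $\mathbf{Bex}^{0,c}-\mathbf{ResBex}^{*,0}\ne\emptyset$ *for all $c\in N$.*

(c) $\mathcal R\in\mathbf{Bex}^{0,0}$.

Part (c) goes back to [FW79].

### 3.2 Results

**Theorem 2.** *$\mathbf{Bex}^{a,c}\subseteq\mathbf{ResBex}^{a',c'}$ if and only if $c=*$, $a\le a'$, and at least one of $a,c'$ is finite.*

Corollary 7 of [JS93] states that $\mathbf{ResBex}^{a,c}\subset\mathbf{Bex}^{a,c}$ for finite $c$. Theorem 2 gives the exact range of this separation.

**Corollary 1.** *$\mathbf{ResBex}^{a,c}=\mathbf{Bex}^{a,c}$ if and only if $c=*$ and $a\in N$.*

We derive Theorem 2 from Theorems 3 and 4.

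**Theorem 3.**

(a) $\mathbf{Bex}^{a,*}\subseteq\mathbf{ResBex}^{a,c}$ *for all $a\in N\cup\{*\}$ and $c\in N$.*

(b) $\mathbf{Bex}^{a,*}=\mathbf{ResBex}^{a,*}$ *for all $a\in N$.*

The next lemma supplies the test used in the descent. With the help of a nearly correct program $m$, however large, the test can certify a $*$-bound whose size is independent of $m$.

**Lemma 3.** *Let $c\in N$. There are a recursive function $h$, with $h(i)\ge i$ for all $i$, and a predicate $Q(f,m,i)$, decided by an always halting limit procedure with data $f$, such that for all $f\in\mathcal R$ and $m,i\in N$:*

(a) *if $\mathrm{minprog}^c(f)<i$, then $Q(f,m,i)$;*

(b) *if $Q(f,m,i)$, $\varphi_m\subseteq f$, and $\varphi_m=^*f$, then $i>0$ and $h(i-1)$ is a $*$-bound for $f$.*

*Proof of Lemma 3:* We first define $h$. For a program $j$, the following limit procedure, which uses no data, computes a finite set $G_j$.

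> **Step 1.** Search for the $(c+1)$-st least point $w$ at which $\varphi_j$ is undefined.
>
> **Step 2.** Let $A$ be the set of programs $k\le w$ having at most $c$ conflicts with $j$.
>
> **Step 3.** Go through $A$ in increasing order. Keep a program if it has at most $2c$ conflicts with each program kept earlier. Let $G_j$ be the set of programs kept.

Whether two programs have more than a given number of conflicts is a halting question. Hence $G_j$ is defined whenever $w$ exists. By Lemma 2 there are finite sets $G(j,z)$, computable from $j$ and $z$, that equal $G_j$ for almost all $z$ whenever $G_j$ is defined.

Let $d(j)$ be a program, obtained effectively from $j$, which on input $z$ runs all members of $G(j,z)$ on $z$ and returns the first value found. Put
$$h(i)=\max\{i,d(0),\dots,d(i)\}.$$

We next define $Q(f,m,i)$. For each $k\le\max\{m,i\}$, find the $2c+1$ least conflicts of $\varphi_k$ with $f$, or all of them if there are fewer. Let $n$ be the least number that is at least $m$ and exceeds all the points found. Then:

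> (†) A program $k\le\max\{m,i\}$ with at most $2c$ conflicts with $f$ below $n$ has no other conflicts with $f$.

Let $Q(f,m,i)$ hold if there is a $j<i$ such that $\varphi_j(z)$ is defined and equal to $f(z)$ for all but at most $c$ of the points $z<n$. Finitely many halting questions relative to $f$ suffice to find $n$ and decide $Q$. Part (a) is immediate.

For (b), let $j<i$ witness $Q(f,m,i)$. By (†), $j$ has at most $c$ conflicts with $f$. If $\varphi_j$ is undefined at no more than $c$ points, then $\varphi_j=^*f$, and we are done because $j\le h(i-1)$.

Otherwise $w$, $A$, and $G_j$ are defined. Since $\varphi_j$ is undefined at no more than $c$ points below $n$, we have $w\ge n\ge m$. Since $\varphi_m\subseteq f$, programs $m$ and $j$ have at most $c$ conflicts. Thus $m\in A$.

Consider $k\in A$ with $k<m$. A conflict of $k$ with $f$ below $n$ is either a conflict of $k$ with $j$, or a point below $n$ where $\varphi_j$ disagrees with $f$. There are at most $c$ points of each kind. By (†), $k$ has at most $2c$ conflicts with $f$ altogether, and hence at most $2c$ with $m$. It follows that Step 3 keeps $m$.

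So $m\in G_j$, and every member of $G_j$ has at most $2c$ conflicts with $m$. For almost all $z$, we therefore have $G(j,z)=G_j$, $\varphi_m(z)=f(z)$, and no conflict at $z$ between $m$ and a member of $G_j$. For these $z$, $\varphi_{d(j)}(z)=f(z)$. Since $d(j)\le h(i-1)$, part (b) follows. □

*Proof of Theorem 3:* Let $\mathbf M$ $\mathbf{Bex}^{a,*}$-identify $\mathcal S$.

(a) Take $h$ and $Q$ from Lemma 3. For $f\in\mathcal S$ and a $*$-bound $y$ for $f$, a limit procedure can find the final program $\mathbf M(y,f)$, find its finitely many conflicts with $f$, and patch them with the correct values. Call the resulting program $m(y,f)$. It depends only on $y$ and $f$, and it satisfies
$$\varphi_{m(y,f)}\subseteq f,\qquad \varphi_{m(y,f)}=^*f.$$
Consider this limit procedure, with input $x$ and data $f$.

> Let $i=x$.
>
> While $Q\big(f,m(h(i),f),i\big)$ holds, decrease $i$ by $1$.
>
> Output $h(i)$.

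Suppose $f\in\mathcal S$ and $x$ is a $c$-bound for $f$. Initially $h(i)\ge x$ is a $*$-bound. Whenever $h(i)$ is a $*$-bound, the test terminates. If the test succeeds, Lemma 3(b) shows that $i>0$ and that $h(i-1)$ is again a $*$-bound. The procedure therefore halts with a $*$-bound.

By Lemma 3(a), the test succeeds as long as $i>\mathrm{minprog}^c(f)$. Thus the run reaches $i=\mathrm{minprog}^c(f)$. Each test depends only on $i$ and $f$, so the rest of the run is independent of $x$. Denote the output by $\beta(f)$.

Let $\mathbf B$ be the machine that Lemma 2 gives for this procedure, and put
$$\mathbf M'(x,f[n])=\mathbf M\big(\mathbf B(x,f[n]),f[n]\big).$$
For $f\in\mathcal S$ and every $c$-bound $x$, this converges to $\mathbf M(\beta(f),f)$. Hence $\mathbf M'$ $\mathbf{ResBex}^{a,c}$-identifies $\mathcal S$.

(b) Let $a$ be finite, and construct $\mathbf M'$ with $c=a$. For $f\in\mathcal S$ and a $*$-bound $x$, the number $\mathbf M(x,f)$ is an $a$-bound for $f$. Hence $\mathbf M'\big(\mathbf M(x,f[n]),f[n]\big)$ converges to $\mathbf M(\beta(f),f)$ for every $*$-bound $x$. This proves $\mathcal S\in\mathbf{ResBex}^{a,*}$. The reverse inclusion holds by definition. □

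The finiteness assumptions in Theorem 3 cannot both be dropped.

**Theorem 4.** $\mathbf{Bex}^{*,*}-\mathbf{ResBex}^{*,*}\ne\emptyset$.

*Proof of Theorem 4:* Let
$$\mathcal S=\{f\in\mathcal R\mid \varphi_{\max\{f(0),\dots,f(x)\}}=^*f\text{ for every $*$-bound $x$ for $f$}\}.$$
Outputting this maximum shows that $\mathcal S\in\mathbf{Bex}^{*,*}$. Suppose that $\mathbf M$ $\mathbf{ResBex}^{*,*}$-identifies $\mathcal S$.

Using Lemma 1, take a fresh program $e$ and set $\varphi_e(0)=e$. At the start of each stage, the defined part of $\varphi_e$ is a segment.

> **Stage $s$**
>
> Let $\sigma$ be the defined part of $\varphi_e$, let $j=\mathbf M(e,\sigma)$, and let $r=\max\{|\sigma|,j\}$. Take fresh programs $v_0,\dots,v_{r+1}$ larger than all values of $\sigma$. For $k\le r+1$, let $\tau_k=\sigma$. Throughout the stage, define $\varphi_{v_k}$ to agree with $\tau_k$ as $\tau_k$ grows.
>
> **Step 1.** Append $v_k$ to $\tau_k$ for each $k$. Leave $\varphi_e$ undefined at this position.
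>
> **Step 2.** Append $0$ to every $\tau_k$, and give $\varphi_e$ the value $0$ at this position. Then take the first applicable action:
>
> (A) If $\mathbf M(e,\tau_k)\ne j$ for some $k$, choose the least such $k$. Fill the gaps of $\varphi_e$ according to $\tau_k$, let $v_k$ copy $e$ from now on, and go to Stage $s+1$.
>
> (B) If $\mathbf M(v_k,\tau_k)=j$ for all $k$, go to Step 1.
>
> (C) Otherwise repeat Step 2.
>
> **End of Stage $s$**

*Case 1: Every stage ends.* Then $f=\varphi_e$ is total. Each running maximum of $f$ is $e$ or a program chosen in (A), and so is a program for $f$. Thus $f\in\mathcal S$. But every stage forces a mind change of $\mathbf M$ on $f$ with the valid bound $e$.

*Case 2: Some stage never ends.* Its segments $\tau_k$ grow to total functions $f_k=\varphi_{v_k}$.

*Case 2a: Step 1 is executed finitely often.* Then $\varphi_e=^*f_k$ for all $k$. Each running maximum of $f_k$ is a program for $\varphi_e$ or for $f_k$, so $f_k\in\mathcal S$. Since (A) never applies, $\mathbf M(e,f_k){\downarrow}=j$. Both $e$ and $v_k$ are $*$-bounds for $f_k$, so $\mathbf M(v_k,f_k){\downarrow}=j$ for every $k$. Then (B) applies infinitely often, a contradiction.

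*Case 2b: Step 1 is executed infinitely often.* The $f_k$ differ pairwise at infinitely many points. By the counting fact, $\mathrm{minprog}^*(f_k)>r$ for some $k$. The running maximum of $f_k$ is $v_k$ from position $|\sigma|$ on, so $f_k\in\mathcal S$. Since (B) applies infinitely often, the limit $\mathbf M(v_k,f_k)$ must be $j$. This is impossible, as $j\le r<\mathrm{minprog}^*(f_k)$. □

*Proof of Theorem 2:* Sufficiency follows from Theorem 3 and monotonicity. If $c$ is finite, Theorem 1(b) refutes the inclusion. If $a>a'$, then $a'$ is finite and $\mathbf{Ex}^{a'+1}\subseteq\mathbf{Bex}^{a,c}$, so Theorem 1(a) refutes it. If $a=c'=*$, Theorem 4 refutes it. □

We turn to behaviorally correct identification.

**Theorem 5.** $\mathbf{Bc}-\mathbf{ResBex}^{*,0}\ne\emptyset$.

This strengthens both Theorem 12 and Theorem 13 of [JS93]. The witness is
$$\mathcal S_0=\{f\in\mathcal R\mid\varphi_{f(n)}=f\text{ for almost all }n\}.$$
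We prove a stronger statement, which will also apply to vacillating learners.

**Lemma 4.** *There is no machine $\mathbf M$ with the following property: each $f\in\mathcal S_0$ has a $*$-bound $u_f\in N$ such that*
$$\limsup_n\mathbf M(e,f[n])=u_f\quad\text{for every program $e$ for $f$}.$$

*Proof of Lemma 4:* Suppose $\mathbf M$ has this property. We use Lemma 1. Stage $s$ of the construction has *levels* $0,\dots,s+1$. Level $l$ holds a program $e_l$ and a segment $\sigma_l$, and
$$\sigma_0\subseteq\sigma_1\subseteq\dots\subseteq\sigma_{s+1}.$$
Begin Stage $0$ with a fresh $e_0$ and the empty segment $\sigma_0$. The program $e_0$ is never replaced.

> **Stage $s$**
>
> For $1\le l\le s+1$, let $\sigma_l=\sigma_0$ and take a fresh $e_l$. Execute the following round for $t=0,1,2,\dots$.
>
> **Step 1.** Call level $l$ *ready* if there are a set $I\subseteq\{0,\dots,s\}$ of size $s+1-l$ and distinct points $z_i$, for $i\in I$, with $|\sigma_l|\le z_i\le t$ and $\Phi_i(z_i)\le t$. Level $s+1$ is always ready.
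>
> The least ready level $l$ *diagonalizes*, as follows. Choose such $I$ and $z_i$, and take two fresh programs $q,q'$. Extend $\sigma_l$ properly, using only the values $q$ and $q'$, so that $\sigma_l(z_i)$ is defined and differs from $\varphi_i(z_i)$ for all $i\in I$. For each $k>l$, reset $\sigma_k$ to the new $\sigma_l$ and replace $e_k$ by a fresh program.
>
> **Step 2.** For $l=s,s-1,\dots,0$ in turn: if $\mathbf M(e_{l+1},\tau)>s$ for some segment $\tau$ with $\sigma_l\subset\tau\subseteq\sigma_{l+1}$, then level $l$ *catches up*, that is, $\sigma_l$ is set equal to $\sigma_{l+1}$.
>
> **Step 3.** If $\mathbf M(e_0,\tau)>s$ for some segment $\tau\subseteq\sigma_0$, go to Stage $s+1$.
>
> **End of Stage $s$**

The programs behave as follows. While $e_l$ is held by level $l$, we extend $\varphi_{e_l}$ to agree with $\sigma_l$. This is consistent, because $\sigma_l$ only grows during that time.

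Let $q$ be a program used as a value in Step 1. After every operation, if $q$ occurs in some $\sigma_l$, we extend $\varphi_q$ to agree with the shortest such segment. A diagonalization with its resets, a catch-up, or the start of a stage either leaves this segment unchanged, extends it, or removes $q$ from all levels. A removed value never returns. So this definition is consistent too.

*Case 1: Every stage ends.* By Step 3, $\mathbf M(e_0,\cdot)$ is unbounded on the initial parts of the successive values of $\sigma_0$. Hence $\sigma_0$ grows to a total function $f=\varphi_{e_0}$. Every value of $f$ eventually stays in $\sigma_0$, and so is a program for $f$. Thus $f\in\mathcal S_0$, but $\limsup_n\mathbf M(e_0,f[n])=\infty$.

*Case 2: Stage $s$ never ends.* Say that a level *moves* when it diagonalizes or catches up. Some level moves in each round. Let $k$ be the least level that moves infinitely often. After the last move of any lower level, the program $e_k$ and the segments of the lower levels are fixed, while $\sigma_k$ grows to a total function $f=\varphi_{e_k}$.

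Each value occurs only finitely often in $f$, since it was written in a single diagonalization. If a value $q$ of $f$ is absent from the final segments of the lower levels, then $\sigma_k$ is eventually always the shortest segment containing $q$, and so $\varphi_q=f$. Hence $f\in\mathcal S_0$.

We also have $u_f\le s$. For $k=0$, this holds because Step 3 never ends the stage. For $k>0$, any $n>|\sigma_{k-1}|$ with $\mathbf M(e_k,f[n])>s$ would eventually make level $k-1$ catch up again.

*Case 2a: Level $k$ diagonalizes finitely often.* Then it catches up infinitely often, so $k\le s$, and $e_{k+1}$ is eventually fixed. After each later catch-up, $\sigma_k=\sigma_{k+1}\subseteq\varphi_{e_{k+1}}$. Therefore $\varphi_{e_{k+1}}=f$. Each such catch-up also provides a new initial segment $\tau$ of $f$ with $\mathbf M(e_{k+1},\tau)>s$. Thus $u_f>s$, a contradiction.

*Case 2b: Level $k$ diagonalizes infinitely often.* Let $J=\{i\le s\mid W_i\text{ is infinite}\}$. Then $\|J\|\le s+1-k$. This is trivial for $k=0$. For $k>0$, a larger $J$ would make level $k-1$ ready in all sufficiently late rounds, so that a level below $k$ would move again.

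Since $|\sigma_k|$ tends to infinity, every sufficiently late diagonalization of level $k$ uses a set $I\subseteq J$. As $\|I\|=s+1-k$, we have $I=J$. So every program in $J$ has infinitely many conflicts with $f$, and the other programs $i\le s$ have finite domains. Hence $\mathrm{minprog}^*(f)>s\ge u_f$, a contradiction. □

*Proof of Theorem 5:* A machine that outputs the last value it has seen $\mathbf{Bc}$-identifies $\mathcal S_0$. A $\mathbf{ResBex}^{*,0}$-learner for $\mathcal S_0$ would contradict Lemma 4, with $u_f$ its final program on $f$. □

## 4 Language Identification with Additional Information

### 4.1 Definitions

**Definition 3** [JS93].

(i) $\mathbf M$ *$\mathbf{TxtBfex}^{a,c}_b$-identifies* $L$ if for each $c$-bound $x$ for $L$ there is a finite set $D$ such that $\|D\|\le b$, $W_i=^aL$ for all $i\in D$, and $\mathbf M(x,T){\Downarrow}=D$ for every text $T$ for $L$.

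(ii) $\mathbf M$ *$\mathbf{TxtResBfex}^{a,c}_b$-identifies* $L$ if, moreover, $D$ is the same for all these $x$.

For $b=1$ these criteria are $\mathbf{TxtBex}^{a,c}$ and $\mathbf{TxtResBex}^{a,c}$. The collections are nondecreasing in $a$ and $b$ and nonincreasing in $c$.

Suppose $\mathbf M$ $\mathbf{TxtResBfex}^{*,c}_*$-identifies $L$ with final set $D$, and put $u_L=\max D$. Then, for every $c$-bound $x$ and every text $T$ for $L$,
$$\mathrm{mingram}^*(L)\le u_L=\limsup_n\mathbf M(x,T[n])<\infty.\tag{5}$$
Our diagonalizations use only this property of restricted learners.

### 4.2 Results

The effect of lowering $a$ or $b$ is treated in Corollary 11 and Theorem 16 of [JS93]. We consider all remaining choices of parameters.

**Theorem 6.** *Let $a\le a'$ and $b\le b'$. Then $\mathbf{TxtBfex}^{a,c}_b\subseteq\mathbf{TxtResBfex}^{a',c'}_{b'}$ if and only if $c=*$, $b$ is finite, and at least one of $a,c'$ is $0$.*

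**Corollary 2.** *$\mathbf{TxtResBfex}^{a,c}_b=\mathbf{TxtBfex}^{a,c}_b$ if and only if $a=0$, $c=*$, and $b\in N^+$. In particular, $\mathbf{TxtResBex}^{a,c}\subset\mathbf{TxtBex}^{a,c}$ for every pair $(a,c)$ except $(0,*)$.*

We prove the inclusions first, and then three separations.

**Theorem 7.** *Let $b\in N^+$.*

(a) $\mathbf{TxtBfex}^{a,*}_b\subseteq\mathbf{TxtResBfex}^{a,0}_b$ *for all $a\in N\cup\{*\}$.*

(b) $\mathbf{TxtBfex}^{0,*}_b=\mathbf{TxtResBfex}^{0,*}_b$.

The descent needs a different test here, because grammars have no conflicts to detect. We compare locking sequences instead.

*Proof of Theorem 7:* Let $\mathbf M$ $\mathbf{TxtBfex}^{a,*}_b$-identify $\mathcal L$.

(a) For $y\in N$ and $X\subseteq N$, call $(\sigma,D)$ a *lock for $(y,X)$* if $\mathrm{content}(\sigma)\subseteq X$, $1\le\|D\|\le b$, and $\mathbf M(y,\tau)\in D$ for every $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq X$. Let $\lambda(y,X)$ be the least lock in a fixed effective numbering of these pairs, if a lock exists.

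Let $L\in\mathcal L$, and let $y$ be a $*$-bound for $L$, with final set $D$. Some $(\sigma,D)$ is a lock for $(y,L)$. Otherwise we could build a text for $L$ with infinitely many outputs outside $D$, by alternately forcing such an output and appending the next entry of a fixed text for $L$. Moreover, if $(\sigma',D')$ is any lock for $(y,L)$, then extending $\sigma'$ to a text for $L$ shows that $D\subseteq D'$. So $\lambda(y,L)$ exists, and its second component contains a grammar for a finite variant of $L$.

Whether a pair is a lock for $(y,L)$ is decided by two halting questions relative to any text for $L$. For $(y,W_j)$ the same is possible without data. Hence limit procedures can find $\lambda(y,L)$ and $\lambda(y,W_j)$ when they exist. A limit procedure can also always decide whether a *given* pair is $\lambda(y,W_j)$, by testing that pair and its finitely many predecessors.

By Lemma 2 there is a recursive $g$ with the following property. If $\lambda(y,W_j)=(\sigma,D)$ and $k<\|D\|$, then $\lim_s g(y,j,k,s)$ is the $(k+1)$-st least element of $D$. By Lemma 1 there is a one-to-one recursive $p$ such that, with
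$$h(i)=\max\{p(\langle i,\langle j,k\rangle\rangle)\mid j\le i,\ k<b\},$$
we have
$$W_{p(\langle i,\langle j,k\rangle\rangle)}=\bigcup_s W_{g(h(i+1),j,k,s),\,s}.\tag{6}$$
Since $p$ is one-to-one, $h(i)\ge i$. If the grammars on the right of (6) converge to $v$, then the union is a finite variant of $W_v$, because each of the finitely many earlier terms is finite.

Consider this limit procedure, with input $x$ and a text for $L\in\mathcal L$ as data.

> Let $i=x$.
>
> While there is a $j<i$ with $\lambda(h(i),W_j)=\lambda(h(i),L)$, decrease $i$ by $1$.
>
> Output $h(i)$.

The test first finds $\lambda(h(i),L)$ and then checks this pair against each $j<i$. It therefore terminates whenever $h(i)$ is a $*$-bound for $L$.

Suppose that $h(i)$ is a $*$-bound and that the test succeeds with $j$. For some $k<b$, the sequence $g(h(i),j,k,s)$ converges to a grammar for a finite variant of $L$. By (6), $W_{p(\langle i-1,\langle j,k\rangle\rangle)}=^*L$. Since $j\le i-1$, the number $h(i-1)$ is again a $*$-bound.

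Now let $x$ be a $0$-bound for $L$. Then $h(x)$ is a $*$-bound, so the procedure halts with a $*$-bound. While $i>\mathrm{mingram}^0(L)$, the test succeeds with $j=\mathrm{mingram}^0(L)$. Thus the run reaches $i=\mathrm{mingram}^0(L)$. The outcome of each test depends only on $i$ and $L$, so the output $\beta(L)$ depends on neither $x$ nor the text.

Take $\mathbf B$ from Lemma 2 and put $\mathbf M'(x,T[n])=\mathbf M(\mathbf B(x,T[n]),T[n])$. For every $0$-bound $x$ and text $T$ for $L$, this equals $\mathbf M(\beta(L),T[n])$ for almost all $n$. Hence $\mathbf M'$ $\mathbf{TxtResBfex}^{a,0}_b$-identifies $\mathcal L$.

(b) Let $a=0$. For a $*$-bound $x$ and a text $T$ for $L\in\mathcal L$, the numbers $x_n=\max\{\mathbf M(x,T[k])\mid k\le n\}$ converge to a $0$-bound for $L$. So $\mathbf M'(x_n,T[n])=\mathbf M(\beta(L),T[n])$ for almost all $n$. This gives a $\mathbf{TxtResBfex}^{0,*}_b$-learner. The reverse inclusion holds by definition. □

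The next two proofs share some notation. The number $\mathrm{mk}(s,v)=\langle0,\langle s,v\rangle\rangle$ is a *marker* of *rank* $s$ that *names* the grammar $v$. Let $\gamma_k$ be the text with $\gamma_k(z)=\langle k+1,z\rangle$, and let $C_k$ be its content. The sets $C_k$ are infinite, pairwise disjoint, and free of markers.

**Theorem 8.** $\mathbf{TxtBex}^{1,*}-\mathbf{TxtResBfex}^{*,1}_*\ne\emptyset$.

By Theorem 3, this separation has no counterpart for the function criteria of Section 3.

*Proof of Theorem 8:* Let $\mathcal L$ consist of the r.e. languages $L$ satisfying the following conditions.

1. $L$ has a marker of rank $0$, and at most one marker of each rank.
2. For every $*$-bound $x$ for $L$, the marker of greatest rank $\le x$ in $L$ names a grammar $v$ with $W_v=^1L$.

Outputting that grammar shows $\mathcal L\in\mathbf{TxtBex}^{1,*}$. Suppose that $\mathbf M$ $\mathbf{TxtResBfex}^{*,1}_*$-identifies $\mathcal L$.

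Using Lemma 1, take a fresh $e$, enumerate $\mathrm{mk}(0,e)$ in $W_e$, let $\sigma_1=(\mathrm{mk}(0,e))$, and go to Stage 1. At the start of Stage $s$, the enumerated part of $W_e$ is $\mathrm{content}(\sigma_s)$.

> **Stage $s$**
>
> Take fresh $v_0,\dots,v_{s+1}$, and let $\tau_k=\sigma_s$ for $k\le s+1$. For $t=0,1,2,\dots$, execute the following steps with $k=t\bmod(s+2)$.
>
> **Step 1.** Let $E$ be the enumerated part of $W_e$. Extend $\tau_k$ properly so that its content is $E\cup\{\mathrm{mk}(s,v_k)\}\cup\mathrm{content}(\gamma_k[t])$. Enumerate this set in $W_{v_k}$.
>
> **Step 2.** If $\mathbf M(e,\rho)>s$ for some initial sequence $\rho$ of $\tau_k$, let $\sigma_{s+1}=\tau_k$, enumerate its content in $W_e$, let $v_k$ copy $e$ from now on, and go to Stage $s+1$.
>
> **Step 3.** If $\mathbf M(v_k,\rho)>s$ for an initial sequence $\rho$ of $\tau_k$ newly created in Step 1, enumerate $\mathrm{content}(\gamma_k[t])$ in $W_e$.
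>
> **End of Stage $s$**

Every marker that enters $W_e$ names a grammar for $W_e$.

*Case 1: Every stage ends.* Then $W_e$ has exactly one marker of each rank, so $W_e\in\mathcal L$. On its text $\bigcup_s\sigma_s$, the outputs of $\mathbf M$ with bound $e$ are unbounded. This contradicts (5).

*Case 2: Stage $s$ never ends.* Each $\tau_k$ grows to a text $T_k$ for
$$L_k=W_{v_k}=W_e\cup\{\mathrm{mk}(s,v_k)\}\cup C_k.$$
This language has one marker of each rank $0,\dots,s$ and no others. Also $\mathbf M(e,T_k[n])\le s$ for all $n$.

*Case 2a: For some $k$, $\mathbf M(v_k,T_k[n])>s$ for infinitely many $n$.* Step 3 gives $C_k\subseteq W_e$, so $W_e=^1L_k$. Every marker of $L_k$ names a grammar for $W_e$ or for $L_k$. Hence $L_k\in\mathcal L$. But its $1$-bounds $e$ and $v_k$ yield different upper limits, contradicting (5).

*Case 2b: There is no such $k$.* Then $W_e$ is finite, so $L_k=^*C_k$ for all $k$. By the counting fact, $\mathrm{mingram}^*(L_k)>s$ for some $k$. For every $*$-bound for this $L_k$, the marker in condition 2 names $v_k$. Thus $L_k\in\mathcal L$. But $\limsup_n\mathbf M(v_k,T_k[n])\le s$, contradicting (5). □

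Theorem 7 also needs a fixed finite limit on the number of final grammars.

**Theorem 9.** $\mathbf{TxtBfex}^{0,*}_*-\mathbf{TxtResBfex}^{*,0}_*\ne\emptyset$.

*Proof of Theorem 9:* Let $\mathcal L$ consist of the r.e. languages $L$ that have finitely many markers of each rank, and have a marker of rank at most $\mathrm{mingram}^*(L)$ that names a grammar for $L$.

We first describe a learner. Given $x$ and a text $T$, its *candidates* are the grammars named by the markers of rank at most $x$ seen so far. If $T$ is a text for $L\in\mathcal L$ and $x$ is a $*$-bound, the candidates stabilize to a finite set that is independent of $T$ and contains a grammar for $L$.

Let $r(v,n)$ be the largest $r\le n$ such that $W_{v,n}$ and $\mathrm{content}(T[n])$ agree below $r$. This tends to infinity if $W_v=L$ and is bounded otherwise. At time $n$, a candidate $v$ is *eligible* if it has been selected fewer than $r(v,n)$ times. If some candidate is eligible, the learner selects an eligible one that has been selected least often. It outputs its most recent selection, or $0$ if there has been none.

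An incorrect candidate is selected only finitely often. Suppose a correct candidate were selected just $q$ times. It would eventually always be eligible, so each later step would select a candidate with at most $q$ previous selections. This is impossible with finitely many candidates. The final set is therefore exactly the set of correct candidates, and $\mathcal L\in\mathbf{TxtBfex}^{0,*}_*$.

Suppose now that $\mathbf M$ $\mathbf{TxtResBfex}^{*,0}_*$-identifies $\mathcal L$. Using Lemma 1, take a fresh $e$, let $\sigma=(\mathrm{mk}(0,e))$, and go to Stage 1. Grammar $e$ enumerates the content of $\sigma$ as $\sigma$ grows.

> **Stage $s$**
>
> Take fresh $v_0,\dots,v_{s+1}$, and append all the markers $\mathrm{mk}(s,v_k)$ to $\sigma$. Each $v_k$ enumerates $W_e$, together with what it receives in Step 1.
>
> **Step 1.** For $t=1,2,\dots$, enumerate $\mathrm{content}(\gamma_k[t])$ in $W_{v_k}$ for every $k\le s+1$. Stop when $\mathbf M(v_k,\sigma\diamond\gamma_k[t])>s$ for some $k$.
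>
> **Step 2.** For this $t$ and $k$, append $\gamma_k[t]$ to $\sigma$. Then append $\gamma_l[t]$ for every other $l\le s+1$.
>
> **Step 3.** If $\mathbf M(e,\rho)>s$ for some initial sequence $\rho$ of $\sigma$, go to Stage $s+1$. Otherwise return to Step 1.
>
> **End of Stage $s$**

The marker $\mathrm{mk}(0,e)$ ensures that $W_e\in\mathcal L$.

*Case 1: Every stage ends.* Then $\sigma$ grows to a text for $W_e$ on which the outputs of $\mathbf M$ with bound $e$ are unbounded. This contradicts (5).

*Case 2: Stage $s$ executes Step 2 infinitely often.* Then $\sigma$ grows to a text $T$ for $W_e$, and $W_{v_k}=W_e$ for all $k$. For some $k$, $\mathbf M(v_k,T[n])>s$ infinitely often, whereas $\mathbf M(e,T[n])\le s$ for all $n$. This contradicts (5).

*Case 3: An execution of Step 1 in Stage $s$ never stops.* Then $W_{v_k}=\mathrm{content}(\sigma)\cup C_k$ for all $k$. By the counting fact, $\mathrm{mingram}^*(W_{v_k})>s$ for some $k$. The marker $\mathrm{mk}(s,v_k)$ puts this language in $\mathcal L$. On its text $\sigma\diamond\gamma_k$, almost all outputs of $\mathbf M$ with bound $v_k$ are at most $s$. This again contradicts (5). □

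The last separation strengthens Corollary 23 of [JS93] and solves the language version of the problem on behaviorally correct learning.

**Theorem 10.** $\big(\mathbf{TxtBc}\cap\bigcap_{c\in N}\mathbf{TxtBex}^{0,c}\big)-\mathbf{TxtResBfex}^{*,0}_*\ne\emptyset$.

*Proof of Theorem 10:* For a partial function $\eta$, put
$$L_\eta=\{\langle\langle y,z\rangle,\eta(y)\rangle\mid y\in\mathrm{domain}(\eta),\ z\in N\}.$$
Let $\mathcal L=\{L_f\mid f\in\mathcal S_0\}$, and choose a recursive $g$ with $W_{g(e)}=L_{\varphi_e}$. Any text for $L_f$ reveals longer and longer initial segments of $f$. Applying $g$ to the last value of the longest segment revealed gives a $\mathbf{TxtBc}$-learner for $\mathcal L$.

For $c\in N$, let $k_c(i)$ be a program, obtained effectively from $i$, which on input $y$ searches for a $w$ such that $\langle\langle y,z\rangle,w\rangle\in W_i$ for $c+1$ different $z$, and returns the first such $w$ found. If $W_i=^cL_f$, then $\varphi_{k_c(i)}=f$. If $W_i=^*L_f$, then $\varphi_{k_0(i)}=^*f$. Put $K_c(x)=\max\{k_c(i)\mid i\le x\}$.

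If $x$ is a $c$-bound for $L_f$, then $K_c(x)$ is a $0$-bound for $f$. Run the learner of Theorem 1(c) with this bound on the revealed segments of $f$, and apply $g$ to its outputs. The limit is a grammar for $L_f$ that is independent of the text. So $\mathcal L\in\mathbf{TxtBex}^{0,c}$.

Suppose finally that $\mathbf M$ $\mathbf{TxtResBfex}^{*,0}_*$-identifies $\mathcal L$. Let $T_f(n)=\langle n,f(\pi_1(n))\rangle$. Then $T_f$ is a text for $L_f$, and $T_f[n]$ is computable from $f[n]$. Define
$$\mathbf M'(e,f[n])=K_0\big(\mathbf M(g(e),T_f[n])\big).$$
Since $K_0$ is nondecreasing, (5) gives
$$\limsup_n\mathbf M'(e,f[n])=K_0(u_{L_f})\ge\mathrm{minprog}^*(f)$$
for every $f\in\mathcal S_0$ and every program $e$ for $f$. This contradicts Lemma 4. □

*Proof of Theorem 6:* Sufficiency follows from Theorem 7 and monotonicity. The inclusion fails by Theorem 10 if $c$ is finite, by Theorem 9 if $b=*$, and by Theorem 8 if $a\ge1$ and $c'\ge1$. □

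## 5 Conclusion

The table shows whether learning power is lost when the final hypotheses must be independent of the bound. Its first column of answers is from [JS93]. The other three follow from Corollaries 1 and 2.

| Criterion | $c\in N$ | $c=*,\ a=0$ | $c=*,\ a\in N^+$ | $c=*,\ a=*$ |
|---|---|---|---|---|
| $\mathbf{Bex}^{a,c}$ | loss | no loss | no loss | loss |
| $\mathbf{TxtBfex}^{a,c}_b$, $b\in N^+$ | loss | no loss | loss | loss |
| $\mathbf{TxtBfex}^{a,c}_*$ | loss | loss | loss | loss |

The problems stated in the conclusion of [JS93] are thereby answered. The difference $\mathbf{Bc}-\mathbf{ResBex}^{*,0}$ is nonempty, and so is its language analogue, even against vacillating learners. The difference $\mathbf{Bex}^{0,*}-\mathbf{ResBex}^{*,0}$ is empty. Its language analogue $\mathbf{TxtBfex}^{0,*}_b-\mathbf{TxtResBfex}^{*,0}_b$ is empty exactly when $b$ is finite.
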